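\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newcommand{\eps}{\varepsilon}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbV}{\mathbb{V}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\rb}{\mathsf{b}}
\newcommand{\underI}{\underline{I}}
\newcommand{\overI}{\overline{I}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\RM}{RM}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
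\newtheorem{definition}{Definition}

\begin{document}

\title{Strong Converse Theorems for Finite Wiretap Channels with Kolmogorov Noise, and a Mixing Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite-alphabet wiretap channels whose outputs are functions of the current input and of a stationary noise process that is independent of the input. Leakage is measured in variational distance. If the noise is a {\em Kolmogorov process}, i.e., its remote past is trivial, we show that the largest achievable rate is the same for all error probabilities $\eps$ and leakages $\delta$ with $\eps+\delta<1$. Neither degradedness nor a rate of mixing is assumed, and the noise need not have the blowing-up property. For physically degraded channels, weakly mixing noise suffices. For non-degraded channels, even mixing of all orders does not suffice. We construct a binary erasure wiretap channel with such noise whose secrecy capacity is at most $1/5$, but on which rate $1/4$ is achievable with vanishing leakage and error probability $4/5$. Our main tool is a replacement theorem for the output entropy of a channel, which holds for all input distributions and characterizes Kolmogorov processes.
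\end{abstract}

\section{Introduction}
The noise that protects a confidential transmission from an eavesdropper is seldom independent from one symbol to the next. Fading, shadowing and interference all persist in time. In the wiretap channel model of Wyner~\cite{Wyn75} and Csisz\'ar and K\"orner~\cite{CK78}, a message $M$ is encoded into $X^n$. It must be recoverable from the legitimate output $Y^n$ and nearly independent of the eavesdropper's output $Z^n$. When the channel has memory, the natural candidate for the secrecy capacity is $\lim_n\Gamma_n/n$, where
\begin{equation}
\Gamma_n:=\max_{V-X^n-(Y^n,Z^n)} I(V;Y^n)-I(V;Z^n). \label{eqn:Gamma}
\end{equation}
A {\em strong converse} states that the capacity cannot be exceeded by tolerating an error probability $\eps$ and a leakage $\delta$ with $\eps+\delta<1$. It is called {\em partial} if it covers only $\delta=0$.

Tan and Bloch~\cite{TB15} proved the partial strong converse for degraded memoryless channels. They observed that their argument relies on degradedness, suggested that memorylessness should be dispensable, and left channels with memory as an open problem. Degradedness has since been removed for memoryless channels~\cite{TW20}.

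In this paper we treat finite channels driven by stationary noise, and we find that the two assumptions interact. For degraded channels, memorylessness can be relaxed all the way to weak mixing. For general channels it can be relaxed to the Kolmogorov property, which says that the remote past carries no information about the present. It cannot be relaxed to mixing of all orders, the next class in the usual ergodic hierarchy.

\subsection{Related Work}
For memoryless channels the picture is now detailed. Hayashi, Tyagi and Watanabe~\cite{HTW14} obtained the strong converse for degraded channels. The non-degraded case was studied in~\cite{WU16,GW17}, and Tyagi and Watanabe~\cite{TW20} proved the strong converse for every discrete memoryless wiretap channel. Second-order bounds appear in~\cite{YSP19}. Strong converses for memoryless quantum wiretap channels were obtained recently in~\cite{BT26,Wil26,CHT26}.

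For channels with memory, general capacity formulas are given in~\cite{Hay06,BL13}, and \cite[Cor.~2]{TB15} expresses the partial strong converse as the equality of two suprema over all input processes. These results do not say which noise processes satisfy that equality, and we know of no earlier strong converse for non-degraded wiretap channels under a qualitative ergodic assumption.

The classical route to multi-terminal strong converses is the blowing-up lemma~\cite{AGK76}. Its reach is known exactly. Marton and Shields~\cite{MS94} showed that even the ``almost'' blowing-up property holds only for {\em Bernoulli} processes, the stationary codings of i.i.d.\ processes. The Kolmogorov class is strictly larger~\cite{Orn74,Kal82}, so a different argument is needed to cover it.

\subsection{Summary of Our Approach}
Following Gu and Effros~\cite{GE09} and Tyagi and Watanabe~\cite{TW20}, we condition on the event that the code is correct and secure. The conditioned noise has the right local statistics and the right entropy rate. However, it depends on the codeword, and it may be far from the true noise in Hamming distance. We show that it can nevertheless be replaced by the true noise at a cost of $o(n)$ in every output entropy.

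The replacement is carried out gradually, on randomly chosen blocks of many different lengths. The cost of replacing one block is controlled by the conditional dual total correlation of its sub-blocks, and these quantities telescope across the lengths. The bound for one block uses conditioning on a sparse random set of coordinates, as in Montanari~\cite{Mon08} and Austin~\cite{Aus20}. Averaging over lengths is in the spirit of Tao's entropy decrement argument~\cite{Tao16}.

The counterexample uses a Reed--Muller code as artificial noise. Such a code is nearly invariant under multiplication by low-degree polynomials. This degree count goes back to Smolensky~\cite{Smo87}, and here it plays the role of interference alignment~\cite{CJ08,Khi11}. The upper bound on the capacity is an entropy argument of the kind used in secret sharing~\cite{CSGV93}.

\subsection{Main Contributions}
All results concern finite alphabets, stationary input-independent noise, and leakage in variational distance. We prove the strong converse for every wiretap channel with Kolmogorov noise, and also for the broadcast channel with confidential messages. The underlying replacement theorem gives a characterization of the Kolmogorov property. We prove the strong converse for physically degraded channels with weakly mixing noise. Finally, we exhibit a channel whose noise is mixing of all orders and for which the partial strong converse is false.

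\subsection{Paper Organization}
Section~\ref{sec:defs} describes the model. Section~\ref{sec:main} states the results, and Section~\ref{sec:concl} lists open questions. All proofs are collected in Section~\ref{sec:prfs}.

\section{System Model and Definitions}\label{sec:defs}
\subsection{Basic Notations}
All alphabets are finite and logarithms are to base $2$. We write $[i:j]=\{i,\ldots,j\}$. For a set $A$ of positions, $X_A$ is the restriction of $X^n$ to $A$, and $X_{-A}$ is its restriction to the complement. A {\em $k$-block} is an interval $[(i-1)k+1:ik]$ contained in $[1:n]$. The letter $\rb$ denotes a uniformly random $k$-block, independent of everything else. Functions of single symbols act on vectors componentwise.

The variational distance is $\bbV(P,Q)=\frac12\sum_x|P(x)-Q(x)|$. Suppose $A$ and $A'$ take values in a set $\mathcal{A}$. Coupling them optimally given $B$ and applying Fano's inequality gives
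\begin{equation}
|H(A|B)-H(A'|B)|\le 1+\bbV(P_{AB},P_{A'B})\log|\mathcal{A}|. \label{eqn:cont}
\end{equation}

\subsection{System Model}
The {\em noise} is a stationary process $(S_i)_{i\in\mathbb{Z}}$ with alphabet $\calS$ and law $\mu$. It is independent of the message and the channel input. The channel is
\begin{equation}
Y_i=f(X_i,S_i),\qquad Z_i=g(X_i,S_i), \label{eqn:model}
\end{equation}
where $f:\calX\times\calS\to\calY$ and $g:\calX\times\calS\to\calZ$. It is {\em physically degraded} if $X^n-Y^n-Z^n$ is a Markov chain for every $n$ and every input distribution.

\begin{definition}
Let $\sigma$ be the shift, and let $E_1,E_2,\ldots$ range over events that depend on finitely many symbols.
\begin{enumerate}
\item The noise is {\em weakly mixing} if $\frac1N\sum_{t=1}^N|\mu(E_1\cap\sigma^{t}E_2)-\mu(E_1)\mu(E_2)|\to0$ as $N\to\infty$.
\item It is {\em mixing of all orders} if, for every $q$, $\mu(\bigcap_{i=1}^q\sigma^{t_i}E_i)\to\prod_{i=1}^q\mu(E_i)$ as $\min_{i\ne i'}|t_i-t_{i'}|\to\infty$.
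\item It is a {\em Kolmogorov process} if, for every $l$,
\begin{equation}
\kappa(l,r):=I\big(S_{[1:l]};(S_i)_{i\le l-rl}\big)\to0\quad\text{as } r\to\infty. \label{eqn:K}
\end{equation}
\end{enumerate}
\end{definition}
Condition~\eqref{eqn:K} is equivalent to the triviality of the remote past $\sigma$-field. The following implications are standard~\cite{Gla03}:
\[
\text{i.i.d.}\Rightarrow\text{Bernoulli}\Rightarrow\text{Kolmogorov}\Rightarrow\text{mixing of all orders}\Rightarrow\text{weakly mixing}.
\]
Each of these properties is preserved when an independent i.i.d.\ component is appended to the noise. A discrete memoryless channel is a random function drawn from a finite set. Hence~\eqref{eqn:model} includes every channel that is memoryless given a state process, with transition law $W(y,z|x,s)$. Either receiver may observe any part of the state.

\begin{definition}
An {\em $(n,M_n,\eps_n,\delta_n)$-wiretap code} is a stochastic encoder from $[1:M_n]$ to $\calX^n$ together with a decoder $\varphi_n:\calY^n\to[1:M_n]$ such that, for a uniform message $M$,
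\[
\Pr(\varphi_n(Y^n)\ne M)\le\eps_n\quad\text{and}\quad\bbV(P_{MZ^n},P_M\times P_{Z^n})\le\delta_n .
\]
The {\em $(\eps,\delta)$-secrecy capacity} $C_{\eps,\delta}$ is the supremum of $\liminf_n\frac1n\log M_n$ over sequences of codes with $\limsup_n\eps_n\le\eps$ and $\limsup_n\delta_n\le\delta$. The {\em secrecy capacity} is $C:=C_{0,0}$.
\end{definition}

\begin{definition}\label{def:sc}
The channel satisfies the {\em strong converse} if every sequence of codes with $\liminf_n\frac1n\log M_n>C$ has $\liminf_n(\eps_n+\delta_n)\ge1$. It satisfies the {\em partial strong converse} if this is true of every such sequence with $\delta_n\to0$.
\end{definition}
Our leakage measure is the metric $\mathbb{S}_2$ of~\cite{BL13,TB15}. As in~\cite{TB15}, Definition~\ref{def:sc} also excludes codes that perform well only along a subsequence of blocklengths. The strong converse implies that $C_{\eps,\delta}=C$ whenever $\eps+\delta<1$.

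\section{Main Results}\label{sec:main}
We first introduce the quantities that we need and state the replacement theorem. We then turn to wiretap channels.

\subsection{Basic Quantities}
Let $\mu_k$ be the law of $k$ consecutive noise symbols and $h$ the entropy rate of the noise. The numbers
\[
\eta_k:=\tfrac1kH(\mu_k)-h
\]
are non-increasing and tend to zero.

For a sequence of pairs $(V_n,Y^n)$, let $\imath_n=\frac1n\log\frac{P_{Y^n|V_n}(Y^n|V_n)}{P_{Y^n}(Y^n)}$, and put
\[
\underI_\eps(\bV;\bY):=\sup\Big\{r:\limsup_{n}\Pr(\imath_n\le r)\le\eps\Big\},\qquad
\overI(\bV;\bY):=\inf\Big\{r:\lim_{n}\Pr(\imath_n>r)=0\Big\}.
\]
We use the following known coding theorem (see \cite{Hay06,BL13} for $\eps=0$ and \cite[Thm.~1]{TB15} for $\eps\in[0,1)$). For every sequence of Markov chains $V_n-X^n-(Y^n,Z^n)$,
\begin{equation}
C_{\eps,0}\ge\underI_\eps(\bV;\bY)-\overI(\bV;\bZ). \label{eqn:direct}
\end{equation}

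\begin{definition}\label{def:imitate}
Let $(T^n,W_n)$ be finite-valued random variables with $T^n\in\calS^n$, defined for infinitely many $n$. We say that $T^n$ {\em imitates $\mu$ given $W_n$} if
\begin{enumerate}
\item for every $k$, the law of the random $k$-block $T_\rb$ converges to $\mu_k$; and
\item $H(T^n|W_n)\ge nh-o(n)$.
\end{enumerate}
\end{definition}
The true noise imitates $\mu$ given anything that is independent of it.

\subsection{A Replacement Theorem for General Inputs}
\begin{theorem}[Noise Replacement]\label{thm:replace}
Let $\mu$ be the law of a Kolmogorov process and let $f:\calX\times\calS\to\calY$. Let $V_n$ and $X^n\in\calX^n$ be arbitrary finite-valued random variables. If $T^n$ and $\hat T^n$ both imitate $\mu$ given $(V_n,X^n)$, then
\begin{equation}
H\big(f(X^n,T^n)\,\big|\,V_n\big)-H\big(f(X^n,\hat T^n)\,\big|\,V_n\big)=o(n). \label{eqn:replace}
\end{equation}
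Conversely, if a stationary process $(S_i)$ is not a Kolmogorov process, then for some $l$ this statement is false for the law of the sliding-window process $(S_{[i-l:i+l]})_{i\in\mathbb{Z}}$.
\end{theorem}
The proof is in Section~\ref{sec:prf_replace}. Sliding windows of a Kolmogorov process form a Kolmogorov process, so the theorem characterizes this class.

For a Bernoulli process, \eqref{eqn:replace} is to be expected. Such a process is finitely determined~\cite{Orn74}: local statistics and entropy determine it up to a small Hamming distance. For every other Kolmogorov process they do not. Theorem~\ref{thm:replace} says that the difference is invisible to the output entropy rate, however the input is designed.

\subsection{Strong Converse Theorems and a Counterexample}
\subsubsection{Wiretap Channels with Kolmogorov Noise}
Our main result is the following.
\begin{theorem}[Kolmogorov Noise]\label{thm:K}
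Every channel~\eqref{eqn:model} whose noise is a Kolmogorov process satisfies the strong converse. Moreover,
\[
C_{\eps,\delta}=\lim_{n\to\infty}\frac{\Gamma_n}{n}\qquad\text{whenever }\eps+\delta<1.
\]
\end{theorem}
The proof is in Section~\ref{sec:prf_K}. For i.i.d.\ noise this is the strong converse of~\cite{TW20}. The theorem covers functions of irreducible aperiodic Markov chains, and so includes the additive Markov noise proposed in~\cite[Sec.~IV]{TB15} whenever the chain is of this type. It also covers noise that is strongly mixing in Rosenblatt's sense, at any rate.

For an example beyond the blowing-up property, let a receiver perform a simple random walk on $\mathbb{Z}$, and let each site be permanently shadowed or clear according to an independent fair coin. Take $S_i$ to be the $i$-th step together with the condition of the current site. This is a Kolmogorov process that is not Bernoulli~\cite{Kal82}.

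The method also applies to the broadcast channel with confidential messages~\cite{CK78}. Here there are two independent uniform messages. Both receivers decode $M^{(0)}$, and the legitimate receiver also decodes $M^{(1)}$. Let $\eps_n$ be the probability that some decoder errs, and let $\delta_n=\bbV(P_{M^{(1)}Z^n},P_{M^{(1)}}\times P_{Z^n})$.
\begin{corollary}[Common and Confidential Messages]\label{cor:bcc}
Let the noise in~\eqref{eqn:model} be a Kolmogorov process. Suppose that a sequence of codes has rates asymptotically at least $(R_0,R_1)$ and satisfies $\liminf_n(\eps_n+\delta_n)<1$. Then $(R_0,R_1)$ lies in the closure of the set of rate pairs achievable with $\eps_n\to0$ and $\delta_n\to0$.
\end{corollary}

\subsubsection{Degraded Wiretap Channels with Weakly Mixing Noise}
Degradedness permits a much weaker assumption on the noise.
\begin{theorem}[Degraded Channels]\label{thm:deg}
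Every physically degraded channel~\eqref{eqn:model} with weakly mixing noise satisfies the strong converse, and $C=\lim_n\Gamma_n/n$.
\end{theorem}
The proof, in Section~\ref{sec:prf_deg}, does not use Theorem~\ref{thm:replace}.

\subsubsection{A Mixing Wiretap Channel without a Strong Converse}
One might expect a common generalization of Theorems~\ref{thm:K} and~\ref{thm:deg} to all channels with weakly mixing noise. The next result rules this out. We write $*$ for an erasure.
\begin{theorem}[Counterexample]\label{thm:counter}
There is a stationary process $(A_i,B_i)_{i\in\mathbb{Z}}$ on $\{0,1\}^2$, mixing of all orders, such that the binary-input channel
\[
Y_i=\begin{cases}X_i,&A_i=1,\\ *,&A_i=0,\end{cases}\qquad
Z_i=\begin{cases}X_i,&B_i=1,\\ *,&B_i=0,\end{cases}
\]
satisfies
\[
C\le\tfrac15\qquad\text{and}\qquad C_{4/5,\,0}\ge\tfrac14 .
\]
In particular, the partial strong converse fails.
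\end{theorem}
The proof is in Section~\ref{sec:prf_counter}. Each marginal channel is an ergodic erasure channel of capacity $1/2$, and each satisfies the point-to-point strong converse. The failure is therefore caused by the secrecy requirement. At every scale, the legitimate receiver's erasure pattern has, with probability $1/5$, an algebraic structure that a code can exploit. This structure cannot be seen in correlations of bounded order.

\section{Conclusion and Future Work}\label{sec:concl}
Among the standard classes of the ergodic hierarchy, the Kolmogorov class is the largest that guarantees the strong converse for all channels of the form~\eqref{eqn:model}. Three questions remain open.

First, our proofs use finite alphabets and noise that is independent of the input. Gaussian fading channels and channels with feedback are not covered.

Second, our results are qualitative. We obtain no rate of convergence, and we make no claim that $C$ is achievable when the unnormalized mutual information $I(M;Z^n)$ is required to vanish.

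Third, we do not determine $C_{\eps,\delta}$ for general ergodic noise. Theorems~\ref{thm:replace} and~\ref{thm:counter} suggest that its dependence on $(\eps,\delta)$ is governed by the zero-entropy factor of the noise.

\section{Proofs}\label{sec:prfs}
\subsection{Proof of Theorem~\ref{thm:replace}}\label{sec:prf_replace}
Let $(A_c)$ be a finite family of random variables and $F$ another random variable. Let $R_t$ contain each index independently with probability $t$. Differentiating $t\mapsto\bbE\,H(A_{R_t}|F)$, where the expectation is over $R_t$, gives the area identity (cf.~\cite{AKtB04})
\begin{equation}
\int_0^1\sum_c\bbE\,H(A_c|F,A_{R_t\setminus\{c\}})\,\mathrm{d}t=H\big((A_c)_c\,\big|\,F\big). \label{eqn:area}
\end{equation}
The integrand is non-increasing in $t$.

We need two lemmas. The first is the only place where the Kolmogorov property is used.

\begin{lemma}\label{lem:decouple}
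Let $\mu$ be the law of a Kolmogorov process, let $l\ge1$, and let $\tau,\zeta\in(0,1)$. Every sufficiently large multiple $k$ of $l$ has the following property. Let $T^n$ imitate $\mu$ given $W$, where $k$ divides $n$. Let $O$ be a union of $k$-blocks, each included independently with probability $1-\tau$. For a fixed value of $O$, a $k$-block $b$ and an $l$-block $c\subset b$, put
\[
F_b:=(W,T_{O\setminus b}),\qquad
\Lambda_b:=\sum_{c\subset b}H(T_c)-H(T_b|F_b),\qquad
v_c:=\bbV(P_{T_cF_b},\mu_l\times P_{F_b}).
\]
Then, with expectations over $O$,
\begin{equation}
\bbE\sum_b\Lambda_b\le n(\eta_l+\zeta)+o(n)\qquad\text{and}\qquad
\bbE\sum_c l\,v_c\le n\zeta+o(n). \label{eqn:decouple}
\end{equation}
\end{lemma}
\begin{proof}
Let $O_t$ include each $k$-block independently with probability $t$, and let $F(t):=(\rb,O_t,W,T_{O_t\setminus\rb})$. The function $t\mapsto I(T_\rb;F(t))$ is non-negative and non-decreasing. By~\eqref{eqn:area} and Definition~\ref{def:imitate}, its integral over $[0,1]$ is
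\[
H(T_\rb)-\tfrac knH(T^n|W)\le k\eta_k+o(1).
\]
Hence $F:=F(1-\tau)$ satisfies
\begin{equation}
I(T_\rb;F)\le k\eta_k/\tau+o(1). \label{eqn:smallinfo}
\end{equation}
It follows that $\bbE\sum_bH(T_b|F_b)=\frac nkH(T_\rb|F)\ge n(h-\eta_k/\tau)-o(n)$. By concavity of entropy, $\sum_cH(T_c)\le n(h+\eta_l)+o(n)$. This proves the first bound as soon as $\eta_k\le\tau\zeta$.

For the second bound, split $T_\rb$ into its $N=k/l$ consecutive pieces $B_1,\ldots,B_N$ of length $l$. Fix $r\ge1$ and let $B_i^-:=(B_{i-r},B_{i-2r},\ldots)$. Then
\[
I(B_i;F)\le I(B_i;B_i^-)+I(B_i;F|B_i^-).
\]
The first term is at most $\kappa(l,r)+o(1)$, because the law of $T_\rb$ tends to $\mu_k$. Over each residue class of $i$ modulo $r$, the second terms sum to at most $I(T_\rb;F)$. By~\eqref{eqn:smallinfo},
\[
\frac1N\sum_{i=1}^NI(B_i;F)\le\kappa(l,r)+\frac{rl\eta_k}{\tau}+o(1).
\]
Choose $r$ with $\kappa(l,r)\le\zeta^2/2$. For all large $k$ the right side is then at most $\zeta^2+o(1)$. The inequalities of Pinsker and Jensen, together with $P_{B_i}\to\mu_l$, give
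\[
\frac1N\sum_{i=1}^N\bbV(P_{B_iF},\mu_l\times P_F)\le\zeta+o(1).
\]
Since $F$ contains $\rb$ and $O$, the left side equals $\frac1n\bbE\sum_cl\,v_c$.
\end{proof}

The second lemma bounds the effect of changing the noise in one block. The bound is one-sided, and it involves the dependence among the {\em old} outputs only.

\begin{lemma}\label{lem:block}
Let $U$ and $(X_c,G_c,G'_c)_{c=1}^N$ be finite-valued random variables with $X_c\in\calX^l$. Let $Y_c=\phi_c(X_c,G_c)$ and $Y'_c=\phi_c(X_c,G'_c)$, where the functions $\phi_c$ take values in $\calY^l$. Write $X,G,Y,Y'$ for the whole families, and put
\begin{gather*}
D:=H(Y|U)-\sum_cH(Y_c|U,Y_{-c}),\qquad
\Lambda:=\sum_cH(G_c)-H(G|X,U),\\
\theta_c:=\bbV(P_{G_cXU},P_{G'_cXU}).
\end{gather*}
Then $D\ge0$, and for every $\rho\in(0,1]$,
\begin{equation}
H(Y'|U)-H(Y|U)\le\rho Nl\log|\calX|+\frac{D+\Lambda}{\rho}+\sum_c\big(1+\theta_c\,l\log|\calY|\big). \label{eqn:block}
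\end{equation}
\end{lemma}
\begin{proof}
Let $t\le\rho$. Within the $c$-th term of a sum, abbreviate $R_t\setminus\{c\}$ to $R$. By subadditivity and then~\eqref{eqn:cont},
\begin{align}
H(Y'|U)&\le\bbE\,H(X_{R_t})+\sum_c\bbE\,H(Y'_c|U,X_R)\nonumber\\
&\le\rho Nl\log|\calX|+\sum_c\big(1+\theta_c\,l\log|\calY|\big)+\sum_c\bbE\,H(Y_c|U,X_R). \label{eqn:step1}
\end{align}
Since $Y_R$ is a function of $(X_R,G_R)$,
\[
H(Y_c|U,X_R)\le H(Y_c|U,Y_R)+I(X_c,G_c;G_R|U,X_R).
\]
The last sum in~\eqref{eqn:step1} is therefore at most $\alpha(t)+\gamma(t)$, where
\begin{align*}
\alpha(t)&:=\sum_c\bbE\,H(Y_c|U,Y_R),\\
\gamma(t)&:=\sum_c\bbE\big[H(X_c|U,X_R)+H(G_c)-H(X_c,G_c|U,X_R,G_R)\big]\ge0 .
\end{align*}
By~\eqref{eqn:area}, $\int_0^1\gamma=H(X|U)+\sum_cH(G_c)-H(X,G|U)=\Lambda$. Also $\alpha(t)\ge\alpha(1)$, and $\int_0^1(\alpha(t)-\alpha(1))\,\mathrm{d}t=H(Y|U)-\alpha(1)=D$. Thus $D\ge0$ and
\[
\frac1\rho\int_0^\rho\big(\alpha(t)+\gamma(t)\big)\,\mathrm{d}t\le\alpha(1)+\frac{D+\Lambda}{\rho}\le H(Y|U)+\frac{D+\Lambda}{\rho}.
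\]
Averaging~\eqref{eqn:step1} over $t\in[0,\rho]$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:replace}]
Write $V=V_n$, $W=(V,X^n)$, $Y^n=f(X^n,T^n)$ and $\hat Y^n=f(X^n,\hat T^n)$. The claim involves only the laws of $(W,T^n)$ and $(W,\hat T^n)$. We may thus take $T^n$ and $\hat T^n$ to be conditionally independent given $W$. By symmetry, it suffices to show that $H(\hat Y^n|V)\le H(Y^n|V)+o(n)$.

{\em Step 1: Scales.} Fix an integer $Q\ge2$ and set
\[
J=Q^4,\qquad\tau=\frac1{Q^2J},\qquad\zeta=\frac1J,\qquad\rho=\frac1{\sqrt J}.
\]
Choose $k_0\ge J$ with $\eta_{k_0}\le\zeta$. For $j\in[1:QJ]$, choose $k_j>k_{j-1}$ by Lemma~\ref{lem:decouple} with $l=k_{j-1}$. These numbers do not depend on $n$. Discarding a bounded number of noise and output symbols changes all entropies by $O(1)$ and preserves imitation, so we assume that $k_{QJ}$ divides $n$. We call the $k_j$-blocks {\em blocks of level $j$}. For $q\in[1:Q]$, the levels in $[(q-1)J+1:qJ]$ form {\em group $q$}.

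{\em Step 2: Interpolation.} A {\em configuration} $\omega$ specifies, for each level $j\in[1:QJ]$, a union $O_j$ of blocks of level $j$ and a bit $\xi_b$ for each block $b$ of that level. Position $i$ is {\em hidden} if $i\notin\bigcap_jO_j$. It is {\em converted by group $q$} if the bits of the $J$ blocks of that group containing $i$ have odd sum. Fix $y_0\in\calY$ and define
\[
\tilde Y_i:=\begin{cases}
y_0,&\text{if $i$ is hidden},\\
\hat Y_i,&\text{if $i$ is not hidden and is converted by at least one group},\\
Y_i,&\text{otherwise}.
\end{cases}
\]
Let $\Phi(\omega):=H(\tilde Y^n|V)$, computed with $\omega$ fixed.

We now choose $\omega$ at random, with all choices independent. Each block of level $j$ belongs to $O_j$ with probability $1-\tau$. The law of the bits evolves in $Q$ phases, in the order $q=Q,Q-1,\ldots,1$. In phase $q$ a parameter $u$ runs from $0$ to $1$. A bit equals one with probability $1/J$ in the groups above $q$, with probability $u/J$ in group $q$, and with probability zero in the groups below $q$.

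At the start all bits are zero, so $\bbE\Phi\le H(Y^n|V)$. At the end, the groups convert a given position independently, each with probability $\frac12(1-(1-2/J)^J)>\frac25$. A position is hidden with probability at most $QJ\tau=1/Q$. Hence, at the end,
\begin{equation}
\bbE\Phi\ge H(\hat Y^n|V)-n\big(1/Q+(3/5)^Q\big)\log|\calY|. \label{eqn:end}
\end{equation}

{\em Step 3: Changing one bit.} Fix a configuration $\omega$ that occurs in phase $q$ and a block $b$ whose level $j$ is in group $q$. Let $\omega^b$ be obtained by flipping $\xi_b$. Below, $c$ runs over the blocks of level $j-1$ in $b$. Put
\[
D_b:=H(\tilde Y_b|V,\tilde Y_{-b})-\sum_{c\subset b}H(\tilde Y_c|V,\tilde Y_{-c})\ge0 .
\]
Let $F_b,\Lambda_b,v_c$ be as in Lemma~\ref{lem:decouple} for $T^n$ and $O=O_j$, and let $\hat F_b,\hat\Lambda_b,\hat v_c$ be their analogues for $\hat T^n$. We claim that
\begin{equation}
\Phi(\omega^b)-\Phi(\omega)\le e_b(\omega):=\rho k_j\log|\calX|+\frac{D_b+\Lambda_b+\hat\Lambda_b}{\rho}+\sum_{c\subset b}\big(1+2(v_c+\hat v_c)k_{j-1}\log|\calY|\big). \label{eqn:eb}
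\end{equation}
Note that $e_b\ge0$. A group above $q$ converts either all of $b$ or none of it. If some such group converts $b$, the flip has no effect and~\eqref{eqn:eb} holds.

Otherwise, since the bits in the groups below $q$ are zero, the flip exchanges the roles of $T_i$ and $\hat T_i$ at every $i\in b$. We apply Lemma~\ref{lem:block} with
\[
U=(V,\tilde Y_{-b}),\qquad G_c=(T_c,\hat T_c),\qquad G'_c=(\hat T_c,T_c),
\]
and with $\phi_c$ the function that produces $\tilde Y_c$ under $\omega$. The left side of~\eqref{eqn:block} is then $\Phi(\omega^b)-\Phi(\omega)$, and $D=D_b$.

All positions outside $O_j$ are hidden, so $(X_b,U)$ is a function of $(F_b,\hat F_b)$. Given $(F_b,\hat F_b)$, the variables $T_b$ and $\hat T_b$ are independent, with laws $P_{T_b|F_b}$ and $P_{\hat T_b|\hat F_b}$. This gives $\Lambda\le\Lambda_b+\hat\Lambda_b$. It also shows that the laws of $(G_c,F_b,\hat F_b)$ and $(G'_c,F_b,\hat F_b)$ are both within $v_c+\hat v_c$ of $\mu_{k_{j-1}}\times\mu_{k_{j-1}}\times P_{F_b\hat F_b}$. Thus $\theta_c\le2(v_c+\hat v_c)$, and~\eqref{eqn:eb} follows.

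{\em Step 4: Telescoping.} For fixed $\omega$, let $d_j$ be the sum of $H(\tilde Y_b|V,\tilde Y_{-b})$ over the blocks of level $j$. Then $0\le d_j\le n\log|\calY|$, and the sum of $D_b$ over level $j$ is $d_j-d_{j-1}$. So the sum of $D_b$ over {\em all $J$ levels} of group $q$ is at most $n\log|\calY|$. Summing over the blocks of group $q$, and using~\eqref{eqn:decouple} and $\eta_{k_{j-1}}\le\zeta$, we obtain
\[
\frac1J\sum_b\bbE e_b\le n\Big(\rho\log|\calX|+\frac{\log|\calY|}{J\rho}+\frac{4\zeta}{\rho}+\frac1{k_0}+4\zeta\log|\calY|\Big)+o(n)\le\frac{c_0n}{\sqrt J}+o(n),
\]
where $c_0=\log|\calX|+5\log|\calY|+5$. The $o(n)$ term does not depend on $u$. Since $e_b\ge0$ and $\Pr(\xi_b=0)\ge\frac12$,
\[
\frac{\mathrm{d}}{\mathrm{d}u}\bbE\Phi=\frac1J\sum_b\bbE\big[\Phi(\omega^b)-\Phi(\omega)\,\big|\,\xi_b=0\big]\le\frac2J\sum_b\bbE e_b\le\frac{2c_0n}{Q^2}+o(n).
\]
Integrating over the $Q$ phases and using~\eqref{eqn:end} yields
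\[
\limsup_n\frac1n\big[H(\hat Y^n|V)-H(Y^n|V)\big]\le\frac{2c_0}{Q}+\Big(\frac1Q+\Big(\frac35\Big)^Q\Big)\log|\calY| .
\]
Letting $Q\to\infty$ proves~\eqref{eqn:replace}.

{\em Step 5: Necessity.} Suppose that $(S_i)$ is not a Kolmogorov process. Its remote past then contains an event $E$ with $0<\mu(E)<1$. The remote past of a finite-valued stationary process is its Pinsker $\sigma$-field~\cite{Gla03}, so the binary process $\chi_i=\mathbf{1}_E\circ\sigma^i$ has entropy rate zero. The event $E$ cannot be independent of every cylinder event. Hence there are $l$ and a word $s$ such that $T_i:=S_{[i-l:i+l]}$ satisfies
\[
p:=\Pr(\chi_0=1,T_0=s)\ne\hat p:=\Pr(\chi_0=1)\Pr(T_0=s).
\]
Let $X_i=(\chi_i,U_i)$, where the $U_i$ are i.i.d.\ uniform on a finite set $\mathcal{U}$ and independent of $(S_i)$. Let $\hat T^n$ be an independent copy of $T^n$. Since $H(\chi^n)=o(n)$, both $T^n$ and $\hat T^n$ imitate the window process given $X^n$. Define $f((\chi,u),t)=u$ if $(\chi,t)=(1,s)$, and $f=*$ otherwise. The two output entropies are within $n$ of $np\log|\mathcal{U}|$ and $n\hat p\log|\mathcal{U}|$, respectively. So~\eqref{eqn:replace} fails, with $V_n$ constant, once $|p-\hat p|\log|\mathcal{U}|>2$.
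\end{proof}

\subsection{Proofs of Theorem~\ref{thm:K} and Corollary~\ref{cor:bcc}}\label{sec:prf_K}
\begin{proof}[Proof of Theorem~\ref{thm:K}]
Steps 1 and 2 use only weak mixing, which makes the process of $k$-blocks of the noise ergodic for every $k$.

{\em Step 1: Achievability.} Fix $k$ and a pair $(V,X^k)$ attaining $\Gamma_k$. Use independent copies $(V_b,X_b)$ of it on the $N=\lfloor n/k\rfloor$ blocks, and send a fixed symbol in the remaining positions. The block process $(V_b,X_b,S_b)$ is ergodic. By the Shannon--McMillan theorem, the normalized information densities converge in probability to the mutual information rates.

Since the $V_b$ are independent, $I(V^N;Y^{Nk})\ge NI(V;Y^k)$. For the eavesdropper, with $<b$ denoting the earlier blocks,
\[
H(Z_b|V_b)-H(Z_b|V^N,Z_{<b})\le I(X_b,S_b;V^N,X_{<b},S_{<b}|V_b)=I(S_b;S_{<b})\le k\eta_k .
\]
Hence $I(V^N;Z^{Nk})\le NI(V;Z^k)+Nk\eta_k$. By~\eqref{eqn:direct},
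\begin{equation}
C\ge\Gamma_k/k-\eta_k\qquad\text{for every }k. \label{eqn:ach}
\end{equation}

{\em Step 2: Change of measure.} This step follows~\cite{GE09,TW20}. Consider codes with $\eps_n+\delta_n\le1-2\beta$ along an infinite set of blocklengths, where $\beta>0$. Let $P$ be the joint law induced by the code. For each $z$, at most $\beta M_n$ messages satisfy $P_{M|Z^n}(m|z)>1/(\beta M_n)$. The set of such pairs $(m,z)$ thus has probability at most $\beta$ under $P_M\times P_{Z^n}$, and at most $\beta+\delta_n$ under $P$. Therefore
\[
\calG:=\big\{\varphi_n(Y^n)=M,\ P_{M|Z^n}(M|Z^n)\le1/(\beta M_n)\big\}
\]
has probability at least $\beta$. Let $\tilde P=P(\cdot|\calG)$, and mark quantities computed under $\tilde P$ with a tilde. Since $D(\tilde P\|P)\le\log(1/\beta)$, any two random variables $A,B$ satisfy
\begin{equation}
\tilde H(A|B)\ge\tilde\bbE\big[-\log P_{A|B}(A|B)\big]-\log(1/\beta). \label{eqn:tilt}
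\end{equation}
Consequently,
\begin{equation}
\tilde H(M|Y^n)=0,\qquad\tilde H(M|Z^n)\ge\log M_n-2\log(1/\beta). \label{eqn:good}
\end{equation}
Because $\tilde P\le P/\beta$, convergence in probability under $P$ implies convergence in probability under $\tilde P$. This applies to the empirical frequencies of the $k$-blocks of $S^n$, which tend to $\mu_k$. It also applies to the non-negative variable $-\frac1n\log\mu_n(S^n)$, which tends to $h$. Using~\eqref{eqn:tilt} with $A=S^n$ and $B=(M,X^n)$, we conclude that
\begin{equation}
\text{under $\tilde P$, the sequence $S^n$ imitates $\mu$ given $(M,X^n)$.} \label{eqn:imit}
\end{equation}

{\em Step 3: Replacement.} Keep the law $\tilde P_{MX^n}$ and pass $X^n$ through the true channel, with fresh independent noise. Call the outputs $\hat Y^n$ and $\hat Z^n$. Apply Theorem~\ref{thm:replace} to $f$ and to $g$, once with $V_n=M$ and once with $V_n$ constant. Since $H(M|Y^n)=H(M)+H(Y^n|M)-H(Y^n)$, and likewise for $Z^n$, the two equivocations in~\eqref{eqn:good} change by $o(n)$. Hence
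\begin{equation}
\log M_n\le I(M;\hat Y^n)-I(M;\hat Z^n)+o(n)\le\Gamma_n+o(n). \label{eqn:conv}
\end{equation}
For codes with $\eps_n,\delta_n\to0$, this gives $C\le\liminf_n\Gamma_n/n$. With~\eqref{eqn:ach} it follows that $\Gamma_n/n\to C$. The strong converse now follows from~\eqref{eqn:conv}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bcc}]
Let $\calG$ be the event that all decoders are correct and that the bound on the posterior in Step~2 holds for $M^{(1)}$. Put $U=M^{(0)}$ and $V=(M^{(0)},M^{(1)})$. Along a subsequence,
\[
\tilde H(U|Y^n)=\tilde H(U|Z^n)=\tilde H(V|Y^n)=0,\qquad\tilde H(U)\ge nR_0-o(n),\qquad\tilde H(V|Z^n)\ge nR_1-o(n).
\]
As in Step~3, these relations survive up to $o(n)$ when the true noise is restored. So for arbitrarily large $k$ there is a chain $U-V-X^k-(Y^k,Z^k)$ with
\[
\min\{I(U;Y^k),I(U;Z^k)\}\ge kR_0-o(k),\qquad I(V;Y^k|U)-I(V;Z^k|U)\ge kR_1-o(k).
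\]
By \cite[Thm.~2]{BL13}, for any sequence of chains $\bU-\bV-\bX-(\bY,\bZ)$, the capacity region contains all non-negative pairs with
\[
R_0\le\min\{\underI_0(\bU;\bY),\underI_0(\bU;\bZ)\},\qquad R_1\le\underI_0(\bV;\bY|\bU)-\overI(\bV;\bZ|\bU).
\]
Here the conditional quantities are defined from conditional information densities. Apply this to independent copies of $(U,V,X^k)$, taking $V=U$ if $R_1=0$. The estimates of Step~1, conditioned on the copies of $U$, show that the loss in rate is at most $\eta_k$. Finally let $k\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:deg}}\label{sec:prf_deg}
\begin{proof}
Take codes as in Step~2 of Section~\ref{sec:prf_K}. Relations~\eqref{eqn:ach}, \eqref{eqn:good} and~\eqref{eqn:imit} remain valid. Put $W=(M,X^n)$. Since $(Y^n,Z^n)$ is a function of $(W,S^n)$,
\begin{align*}
\log M_n-O(1)&\le\tilde I(M;Y^n|Z^n)\le\tilde I(W;Y^n|Z^n)\\
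&=\tilde H(Y^n|Z^n)+\tilde H(Z^n|W)+\tilde H(S^n|W,Y^n,Z^n)-\tilde H(S^n|W).
\end{align*}
Fix $k$ and let $N=\lfloor n/k\rfloor$. By subadditivity over the $k$-blocks, the first three terms sum to at most $O(1)$ plus $N$ times
\[
\tilde H(Y_\rb|Z_\rb)+\tilde H(Z_\rb|X_\rb)+\tilde H(S_\rb|X_\rb,Y_\rb,Z_\rb)=\tilde I(X_\rb;Y_\rb|Z_\rb)+\tilde H(S_\rb|X_\rb).
\]
For $x\in\calX^k$ and $s\in\calS^k$, let
\[
\Psi:=\frac1N\sum_b\mathbf{1}\{X_b=x\}\big(\mathbf{1}\{S_b=s\}-\mu_k(s)\big).
\]
Under $P$ the input and the noise are independent. Thus $\bbE\Psi^2\le N^{-2}\sum_{b,b'}|\mathrm{Cov}(\mathbf{1}\{S_b=s\},\mathbf{1}\{S_{b'}=s\})|$, which tends to zero by weak mixing. Hence $\tilde\bbE\Psi\to0$ for all $x$ and $s$, which says that $\bbV(\tilde P_{X_\rb S_\rb},\tilde P_{X_\rb}\times\mu_k)\to0$.

Under the product law, degradedness gives $I(X^k;Y^k|Z^k)=I(X^k;Y^k)-I(X^k;Z^k)\le\Gamma_k$. By uniform continuity of entropy on a fixed alphabet, and by~\eqref{eqn:imit},
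\[
\log M_n\le N\big(\Gamma_k+H(\mu_k)\big)-nh+o(n)=n(\Gamma_k/k+\eta_k)+o(n).
\]
Together with~\eqref{eqn:ach}, this shows that $|C-\Gamma_k/k|\le\eta_k$ and that $\frac1n\log M_n\le C+2\eta_k+o(1)$. Now let $k\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:counter}}\label{sec:prf_counter}
\begin{proof}
Let $\calS=\{s\in\bbF_2^5:s(1)+\cdots+s(5)=0\}$. We construct a law $\mu$ on $\calS^{\mathbb{Z}}$ and set
\[
A_i=S_i(1),\qquad B_i=S_i(1)+S_i(2).
\]
For $a\in[1:5]$, the sequence $(S_i(a))_i$ is called {\em track $a$}. A law is {\em balanced} if it is invariant under adding any one element of $\calS$ to all symbols.

{\em Step 1: Construction.} Let $L_1=2$ and $m_0=1$. Given $L_j$ and $m_{j-1}$, put $w_j=L_j+j$ and choose $m_j>m_{j-1}$ so large that
\begin{equation}
\Delta_j:=jw_j\big(\lceil2\log m_j\rceil+1\big)\le\sqrt{m_j}/j . \label{eqn:degree}
\end{equation}
Then put $n_j=2^{m_j}L_j$ and $L_{j+1}=4^jn_j$.

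For a balanced stationary law $\lambda$ and $a\in[1:5]$, we define a new law $\mathsf{R}_j^a(\lambda)$. A {\em run} consists of $2^{m_j+j}$ consecutive {\em segments} of length $L_j$. The segments are indexed by $c=0,1,\ldots$, and we identify $c$ with its $m_j+j$ binary digits. A run is generated as follows.
\begin{enumerate}
\item Draw $w_j$ independent uniformly random polynomials over $\bbF_2$, of degree at most $j$, in $m_j+j$ variables. Let $\Theta_c\in[0,1]$ have the values of these polynomials at $c$ as its first $w_j$ binary digits. All further digits are independent fair bits.
\item Let $\psi:[0,1]\to\bbF_2^{L_j}$ be the quantile function, in lexicographic order, of the law under $\lambda$ of $L_j$ consecutive symbols of track $a$. Set track $a$ of segment $c$ equal to $\psi(\Theta_c)$.
\item Complete each segment independently, using the conditional law under $\lambda$ of a segment given its track $a$.
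\item Add a single uniformly random element of $\calS$ to all symbols of the run.
\end{enumerate}
Concatenate independent runs and apply a shift that is uniform over one run length. The resulting law $\mathsf{R}_j^a(\lambda)$ is stationary and balanced. Given the shift, it has two properties.
\begin{itemize}
\item[(P1)] Any $j+1$ segments are independent, and each has the law of $L_j$ consecutive symbols under $\lambda$.
\item[(P2)] At any fixed positions that lie in distinct segments, the bits $B_i$ are i.i.d.\ and fair.
\end{itemize}
Property (P1) holds because polynomials of degree at most $j$ interpolate arbitrary values at any $j+1$ points, and because $\lambda$ is balanced. For (P2), choose $v\in\calS$ with exactly two ones, one in $\{1,2\}\setminus\{a\}$ and one in $\{3,4,5\}\setminus\{a\}$. Adding $v$ preserves $\lambda$ and track $a$, and it complements every $B_i$. So each $B_i$ is fair given track $a$ of its segment, and (P2) follows from the independence in item~3.

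Let $\lambda_0^a$ be the uniform i.i.d.\ law for every $a$, and define
\[
\lambda_j^a:=\frac15\sum_{a'=1}^5\mathsf{R}_j^a(\lambda_{j-1}^{a'}),\qquad\lambda_j:=\frac15\sum_{a=1}^5\lambda_j^a .
\]
Write $\bbV_w$ for the variational distance between the marginals on a window of $w$ consecutive symbols. Such a window meets more than one segment with probability at most $w/L_j$. Hence
\begin{equation}
\bbV_w(\mathsf{R}_j^a(\lambda),\lambda)\le w/L_j, \label{eqn:cut}
\end{equation}
and so $\bbV_w(\lambda_j^a,\lambda_{j-1})\le w/L_j$. The laws $\lambda_j$ therefore converge to a stationary law $\mu$, with
\begin{equation}
\bbV_w(\lambda_{j-1},\mu)\le2w/L_j,\qquad\bbV_w(\lambda_j^a,\mu)\le3w/L_j . \label{eqn:limit}
\end{equation}
By induction, a permutation $\pi$ of the tracks maps $\lambda_j^a$ to $\lambda_j^{\pi(a)}$. Thus $\mu$ is balanced and invariant under all permutations of the tracks.

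{\em Step 2: Mixing of all orders.} Fix $q\ge2$, $w\ge1$ and $j\ge q$. Take $q$ windows of length $w$, pairwise separated by at least $L_j$. We claim that for every $i\ge j$ and every $a$, the joint law of any $q'$ of these windows under $\lambda_i^a$ is within
\[
q'\Big(\frac{3w}{L_{j-1}}+\sum_{i'=j}^{i}\frac{w}{L_{i'}}\Big)
\]
of the product of $q'$ copies of $\mu_w$. It suffices to prove this for each component $\mathsf{R}_i^a(\lambda_{i-1}^{a'})$. Outside a set of shifts of probability at most $q'w/L_i$, each window lies inside a segment.

If $i=j$, these segments are distinct, and the claim follows from (P1) and~\eqref{eqn:limit}. If $i>j$, group the windows by segment. By (P1) the groups are independent, and each has its law under $\lambda_{i-1}^{a'}$. The claim then follows by induction.

Letting $i\to\infty$, the distance under $\mu$ is at most $4qw/L_{j-1}$. This tends to zero as $j\to\infty$, so $\mu$ is mixing of all orders, and so is $(A_i,B_i)$.

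{\em Step 3: Proof that $C\le1/5$.} Take codes with $\eps_n,\delta_n\to0$ and put $\ell=\log M_n$, which is $O(n)$ by Fano's inequality. For a set $\calF\subset[1:n]$ determined by $S^n$, we write $\calF$ in place of $X_\calF$ inside entropies. All entropies in this step are conditioned on $S^n$.

For $u\in\bbF_2$, call the sets $\{i:S_i(a)=u\}$ {\em qualified}, and the sets $\{i:S_i(a)+S_i(a')=u\}$ with $a\ne a'$ {\em forbidden}. By the symmetries of $\mu$, each qualified set has the law of $\{i:A_i=1\}$, and each forbidden set has the law of $\{i:B_i=1\}$. Recall that $S^n$ is independent of $(M,X^n)$. Fano's inequality thus gives $H(M|\calF)=o(n)$ for qualified $\calF$, and~\eqref{eqn:cont} gives $I(M;\calF)=o(n)$ for forbidden $\calF$. Consequently, if $\calF$ lies in a forbidden set and $\calF\cup\calF'$ contains a qualified set, then
\begin{equation}
H(\calF'|\calF)-H(\calF'|\calF,M)=I(M;\calF'|\calF)\ge\ell-o(n). \label{eqn:share}
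\end{equation}

First consider the four sets $\calP_{uv}=\{i:S_i(1)=u,\ S_i(2)=v\}$. Each has expected size $n/4$, so $H(\calP_{uv})\le n/4$. Each lies in a forbidden set, and the union of two that agree in one index is qualified. By~\eqref{eqn:share},
\begin{align}
H(X^n|M)&\le H(\calP_{00})+H(\calP_{01}|\calP_{00},M)+H(\calP_{10}|\calP_{00},M)+H(\calP_{11}|\calP_{01},M)\nonumber\\
&\le n-3\ell+o(n). \label{eqn:upper}
\end{align}

Next consider $\calQ_{uv}=\{i:S_i(1)+S_i(2)=u,\ S_i(3)+S_i(4)=v\}$. The union of two that agree in one index is forbidden. Since $S_i(5)=u+v$ on $\calQ_{uv}$, the sets $\calQ_{00}\cup\calQ_{11}$ and $\calQ_{01}\cup\calQ_{10}$ are qualified. By~\eqref{eqn:share} again,
\begin{align}
H(X^n|M)&\ge H(\calQ_{00},\calQ_{01}|M)\ge H(\calQ_{00},\calQ_{01})-o(n)\nonumber\\
&\ge H(\calQ_{00}|\calQ_{11})+H(\calQ_{01}|\calQ_{00},\calQ_{10})-o(n)\ge2\ell-o(n). \label{eqn:lower}
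\end{align}
Combining~\eqref{eqn:upper} and~\eqref{eqn:lower} gives $5\ell\le n+o(n)$.

{\em Step 4: The input distribution.} For large $n$, define $j$ by $2^jn_j\le n<2^{j+1}n_{j+1}$, and write $m=m_j$. Split $[1:n]$ into {\em frames} of length $n_j$, leaving at most $2^{-j}n$ positions over. Split each frame into $L_j$ {\em columns} of the form $\{i+cL_j:0\le c<2^m\}$. Identify each column with $\bbF_2^m$ through the binary digits of $c$.

Let $\RM(r,m)$ be the space of polynomial functions of degree at most $r$ on $\bbF_2^m$, and take $r=\lfloor m/2\rfloor$. The rate $\varrho$ of this code tends to $1/2$. For $\calF\subset\bbF_2^m$, let $\rk(\calF)$ be the dimension of the restriction of $\RM(r,m)$ to $\calF$.

Let $\calC\subset\bbF_2^n$ consist of the words whose restriction to every column is in $\RM(r,m)$. Let $X^n$ be uniform, and let $V_n$ be the coset $X^n+\calC$. If a receiver observes the set of positions $\calF$, then the unnormalized information density between $V_n$ and its output equals
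\begin{equation}
\jmath(\calF):=\sum_{\text{columns }\mathcal{K}}\big(|\calF\cap\mathcal{K}|-\rk(\calF\cap\mathcal{K})\big). \label{eqn:density}
\end{equation}
Each summand lies between $0$ and $2^m$. Let $\calF_A=\{i\le n:A_i=1\}$ and $\calF_B=\{i\le n:B_i=1\}$.

By~\eqref{eqn:limit}, $\bbV_n(\mu,\lambda_{j+1})\le2n/L_{j+2}\le2^{-j}$. Moreover,
\begin{equation}
\lambda_{j+1}=\frac15\sum_{a'=1}^5\nu^{a'},\qquad\text{where}\quad\nu^{a'}:=\frac15\sum_{a=1}^5\mathsf{R}_{j+1}^a(\lambda_j^{a'}). \label{eqn:mix}
\end{equation}
By~\eqref{eqn:cut}, the law of a frame under $\nu^{a'}$ is within $4^{-j}$ of its law under $\lambda_j^{a'}$.

{\em Step 5: The eavesdropper.} Under each $\lambda_j^{a'}$, the positions of a column lie in distinct segments. By (P2), the eavesdropper sees each of them independently with probability $1/2$.

Kudekar {\em et al.}~\cite{KKMPSU17} proved that Reed--Muller codes whose lengths grow and whose rates converge to a limit in $(0,1)$ achieve capacity on the binary erasure channel under block-MAP decoding. So for each fixed $\theta\in(0,\frac12)$, a random subset of density $\frac12+\theta$ has rank $\varrho2^m$ with probability tending to one. Deleting a point lowers the rank by at most one. Since $\theta$ is arbitrary, a random subset of density $\frac12$ has expected rank at least $(\frac12-o(1))2^m$.

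By~\eqref{eqn:density}, $\bbE\,\jmath(\calF_B)=o(n)$ under $\mu$. Thus $\overI(\bV;\bZ)=0$.

{\em Step 6: The legitimate receiver.} We first bound the rank of a set $\calF=\{p=1\}\subset\bbF_2^m$, where $p$ is a polynomial of degree at most $\Delta_j$. The spaces $p\cdot\RM(r,m)$ and $(1+p)\cdot\RM(r,m)$ have disjoint supports, and both lie in $\RM(r+\Delta_j,m)$. Using $\binom mi\le2^m/\sqrt m$ and~\eqref{eqn:degree}, we get
\[
\rk(\calF)+\rk(\calF^c)\le\dim\RM(r+\Delta_j,m)\le\varrho2^m+2^m/j .
\]
Every translate of an information set of $\RM(r,m)$ is an information set. A random translate meets $\calF^c$ in $\varrho|\calF^c|$ points on average, so $\rk(\calF^c)\ge\varrho|\calF^c|$. Hence
\begin{equation}
\rk(\calF)-\varrho|\calF|\le2^m/j . \label{eqn:aligned}
\end{equation}
The left side changes by at most one when a point is added to or removed from $\calF$.

We now show that under $\lambda_j^1$ the receiver's pattern in a column is close to such a set. With probability at least $1-2^{-j}$, the frame lies in a single run. Condition on such a shift and on the component $\mathsf{R}_j^1(\lambda_{j-1}^{a'})$. The pattern in the column is then, up to complementation, a fixed coordinate of $\psi(\Theta_{c_0+c})$ for $0\le c<2^m$, where $c_0$ is a fixed integer. We make two approximations.
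\begin{itemize}
\item The step function $\psi$ has fewer than $2^{L_j}$ jumps. So $\psi(\Theta_{c_0+c})$ agrees with a fixed function of the first $w_j$ digits of $\Theta_{c_0+c}$, except for an expected fraction at most $2^{L_j-w_j}=2^{-j}$ of the indices $c$. Each coordinate of that function has degree at most $jw_j$ in the digits of $c_0+c$.
\item Let $t=\lceil2\log m\rceil$. In the addition $c_0+c$, the carry into place $i\in[1:m]$ is determined by the (at most) $t$ preceding digits of $c$, unless there are $t$ of them and all differ from the corresponding digits of $c_0$. The digits of $c_0+c$ in places $m$ and above depend only on the carry into place $m$. So, outside a fraction at most $m2^{-t}\le1/m$ of the indices, every digit of $c_0+c$ agrees with a fixed function of at most $t+1$ digits of $c$.
\end{itemize}
The pattern therefore agrees with a polynomial of degree at most $jw_j(t+1)=\Delta_j$, outside an expected fraction $o(1)$ of the column. By~\eqref{eqn:density}, \eqref{eqn:aligned} and $\varrho\to\frac12$,
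\[
\bbE\big[\big(\tfrac12|\calF_A|-\jmath(\calF_A)\big)^+\big]=o(n)\qquad\text{under }\nu^1 .
\]
Fix $\theta>0$. By Markov's inequality and~\eqref{eqn:mix}, the event $\jmath(\calF_A)\ge\frac12|\calF_A|-\theta n$ has probability at least $\frac15-o(1)$ under $\mu$. By ergodicity, $|\calF_A|/n\to\frac12$ in probability under $\mu$. Since $\theta$ is arbitrary, $\underI_{4/5}(\bV;\bY)\ge\frac14$. With Step~5 and~\eqref{eqn:direct}, this gives $C_{4/5,\,0}\ge\frac14$.
\end{proof}

\end{document}
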